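# Limits on Inferring Small Deterministic Linear Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera and Oncina identify deterministic linear languages through a canonical grammar, which they state to be at most quadratically larger than any equivalent deterministic linear grammar. We ask how small an inferred grammar can be. We first show that the quadratic bound is false: the worst case is exactly cubic. We then prove two lower bounds that do not depend on the normal form chosen, over alphabets that grow with the instance. Unless P = NP, a smallest grammar, of size $n$, cannot be approximated in polynomial time within a factor $2^{\log^{1-\varepsilon} n}$. With no complexity assumption, and for every $\alpha<3/2$, a learner whose answers have size $O(s^\alpha)$, where $s$ is the size of the smallest consistent grammar, needs $2^{n^{\Omega(1)}}$ examples on some targets of size $n$. A similar bound holds for deterministic learners using membership and equivalence queries.

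## 1 Introduction

Many positive results in grammatical inference are modelled on the case of deterministic finite automata (*dfa*), where identifying a language and describing it concisely go together. The canonical automaton is the smallest one, and it is computable in polynomial time. A sample of polynomial size makes it the only smallest consistent automaton [1, 2], and it can be learned from queries without ever proposing a larger one [3].

De la Higuera and Oncina [4] introduced *deterministic linear* (DL) grammars in order to carry identification from polynomial time and data [5] beyond the regular languages. Their method rests on a canonical grammar $G_L$. They state that if a DL grammar $G$ generates $L$, then $G_L$ has at most one more non-terminal than $G$, and $\|G_L\|\le\|G\|^2$ [4, Theorem 3 and its proof]. Related work includes the following:

- The method has been extended to other classes of linear grammars [6, 7] and to stochastic languages [8].
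- The canonical grammar produces letters as early as possible. The same idea minimizes the number of states of a sequential transducer in polynomial time [9, 10]. That measure ignores the length of the outputs.
- Query learning is possible for the c-deterministic languages when general context-free hypotheses are allowed [11].
- Finding a small *dfa* consistent with a sample is hard [12], and so is minimizing a visibly pushdown automaton [13]. The first obstacle disappears when the whole language is given, and both disappear when computation is free.

We study how far the size guarantee of [4] can be improved, and obtain three results.

- *The canonical grammar is cubic* (Theorem 1). Its size is always $O(\|G\|^3)$, and this order is reached by regular languages over three letters.
- *No efficient normal form is close to linear*, unless P = NP (Theorem 2). This holds even for finite languages given as lists, the alphabet being part of the input.
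- *Occam's razor needs exponentially many examples* (Theorem 3). Over growing alphabets, no learner that keeps its answers within an exponent $\alpha<3/2$ of the smallest consistent grammar has polynomial characteristic samples, whatever its running time.

We know of no earlier lower bound of the last two kinds for DL grammars. The last step of Theorem 3 is the usual argument from the absence of small certificates [14, 15]. Our contribution there is the language to which it is applied.

All three results have the same cause. A DL grammar resembles a transducer, but the centre of a string is not marked. A short string of the language can therefore limit how fast the grammar produces the suffix of a long one.

Section 2 gives the definitions and makes this remark precise. Section 3 deals with the canonical grammar, section 4 with arbitrary normal forms, and section 5 with learning. Open questions are listed in section 6.

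## 2 Definitions

### 2.1 Languages and Grammars

We follow the notation of [4]. The empty string is $\lambda$. For a language $L$ and a string $u$, let $u^{-1}L=\{w:uw\in L\}$ and $Lu^{-1}=\{w:wu\in L\}$. If $L\ne\emptyset$, then $\mathrm{lcs}(L)$ is the longest common suffix of its strings, and $L{\downarrow}=L(\mathrm{lcs}(L))^{-1}$. We put $\emptyset{\downarrow}=\emptyset$. Logarithms are in base 2.

**Definition 1 (DL grammars [4]).** *A grammar $G=\langle\Sigma,V,P,S\rangle$ is* DL *if each rule has the form $T\to aT'u$ or $T\to\lambda$, with $a\in\Sigma$ and $u\in\Sigma^*$, and each pair $(T,a)$ has at most one rule of the first form.*

These rules have sizes $|u|+3$ and $1$ respectively, and $\|G\|$ is the sum of the sizes of the rules. We write $L_G(T)$ for the language generated from $T$, and $\mathrm{opt}(L)$ for the least size of a DL grammar generating $L$.

A *loop* is a non-empty derivation $T\xrightarrow{*}pTq$. A piece of derivation that rewrites no non-terminal twice produces at most $\|G\|$ letters. Hence a derivation producing more than $\|G\|$ letters completes a loop by the time it has produced $\|G\|$ of them.

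### 2.2 How a Deterministic Linear Grammar Reads a String

We say that $G$ *reads* $x$ if $S\xrightarrow{*}xTv$ for some $T$ and $v$. These are then unique, and we write
$$[x]=T,\qquad v(x)=v,\qquad \ell(x)=|x|+|v(x)|.$$
If $y$ is a proper prefix of $x$, then $v(y)$ is a suffix of $v(x)$ and $\ell(y)<\ell(x)$. Every string $w$ of the language equals $y\,v(y)$ for exactly one prefix $y$, which we call its *centre*.

**Lemma 1.** *Let $G$ generate $L$ and read $x$, and let $w\in L$ have prefix $x$.*

1. *If $|w|\ge\ell(x)$, then $w\in x\,L_G([x])\,v(x)$.*
2. *If $|w|\le\ell(x)$, then the centre of $w$ is a prefix of $x$. In particular, if $x=x'a$, then $\ell(x')<|w|<\ell(x)$ is impossible.*

*Proof.* The centre $y$ and $x$ are both prefixes of $w$, and $\ell(y)=|w|$. Since $\ell$ is strictly increasing along prefixes, $x$ is a prefix of $y$ in the first case and $y$ is a prefix of $x$ in the second. □

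The proof remains valid for grammars with infinitely many non-terminals.

### 2.3 Learning and Identifying

A *sample* of $L$ is a finite set of strings labelled by membership in $L$. A *learner* maps each sample to a DL grammar consistent with it. A sample of $L$ is *characteristic* if the learner returns a grammar for $L$ on every sample of $L$ containing it. Identification from polynomial time and data [5] requires a polynomial-time learner with characteristic samples of size polynomial in $\mathrm{opt}(L)$.

A *query learner* [3] asks membership queries and proposes hypotheses, here DL grammars. A wrong hypothesis is answered with a counterexample. We consider deterministic query learners.

**Definition 2 (Concise learners).** *A learner is* $\alpha$-concise *if on every sample its answer has size $O(s^\alpha)$, where $s$ is the least size of a consistent DL grammar. A query learner is* $\alpha$-concise *if on every target $L$ all its hypotheses have size $O(\mathrm{opt}(L)^\alpha)$.*

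The definition places no bound on running time. For instance, the learner that returns a smallest consistent grammar is 1-concise.

## 3 The Canonical Grammar has Cubic Size

**Definition 3 (Canonical grammar [4]).** *For $L\neq\emptyset$, let $\mathrm{CSF}_L(\lambda)=L$ and $\mathrm{CSF}_L(xa)=(a^{-1}\mathrm{CSF}_L(x)){\downarrow}$. The non-terminals of $G_L$ are the non-empty languages $K=\mathrm{CSF}_L(x)$, and the axiom is $L$. The rules are $K\to\lambda$ if $\lambda\in K$, and*
$$K\to a\;\big((a^{-1}K){\downarrow}\big)\;\mathrm{lcs}(a^{-1}K)\qquad\text{if }a^{-1}K\neq\emptyset .$$

An induction on the length of strings shows that each non-terminal $K$ generates the language $K$.

The bounds of [4] rely on its Proposition 1, whose proof uses the identity $(a^{-1}(K{\downarrow})){\downarrow}=(a^{-1}K){\downarrow}$. This identity fails: for $K=\{a,aa\}$ the two sides are $\{\lambda\}$ and $\{\lambda,a\}$. The bounds themselves also fail.

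**Proposition 1.** *For every $m\ge1$ there is a language $L\subseteq\{a,b,c\}^*$, accepted by a* dfa *with $O(m)$ states, such that $G_L$ has at least $m^2$ non-terminals and size at least $m^3$.*

*Proof.* Let
$$L=\{c^ka^i: 1\le k\le m,\ i\ge k\}\ \cup\ \{c^ka^iba^{2m}:1\le k\le m,\ k\le i<k+m\}.$$
An automaton can count $c^k$ up and $a^k$ down, then count up to $m$ further letters $a$, and finally check $ba^{2m}$. This takes $O(m)$ states.

For $1\le k\le m$, every string of $(c^k)^{-1}L$ ends with $a^k$, and $a^k$ is one of them. By induction, $\mathrm{CSF}_L(c^k)=(c^k)^{-1}L(a^k)^{-1}$. This language contains $a^*$, so no suffix is removed when further letters $a$ are read. For $0\le j<m$ we obtain
$$\mathrm{CSF}_L(c^ka^{k+j})=a^*\cup\{a^iba^{2m-k}:0\le i<m-j\}.$$
These $m^2$ languages are distinct. Each has a rule for $b$ ending with $a^{2m-k}$, of size greater than $m$. □

We turn to the matching upper bound. For the rest of the section $G$ is a DL grammar of size $n$ generating $L\ne\emptyset$. The next lemma is a test set argument, in the spirit of [16].

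**Lemma 2.** *Let $w_1$ be a shortest string of $L_G(T)$ and let $y$ be a primitive string. If all strings of $L_G(T)$ of length at most $3n$ belong to $y^*w_1$, then $L_G(T)\subseteq y^*w_1$.*

*Proof.* Let $w$ be a shortest counterexample. As $|w|>3n$, its derivation contains three successive loops. Write $w=\alpha p\,u_2\,q\gamma$, where $T\xrightarrow{*}\alpha T'\gamma$, the first loop is $T'\xrightarrow{*}pT'q$, and $u_2\in L_G(T')$. Deleting one of the other two loops from $u_2$ gives $u_1$, and deleting both gives $u_0$. The five strings $\alpha u_i\gamma$ ($i=0,1,2$) and $\alpha pu_iq\gamma$ ($i=0,1$) are shorter than $w$, so they lie in $y^*w_1$.

Work in the free group over $\Sigma$, and let $C$ be the subgroup generated by $y$. Since $y$ is not a proper power, the centralizer of any non-trivial element of $C$ is $C$. Put $g_i=u_iu_0^{-1}$. Both $\alpha g_1\alpha^{-1}$ and $\alpha g_2\alpha^{-1}$ lie in $C$, so $g_1$ and $g_2$ commute. Moreover $(\alpha p)g_1(\alpha p)^{-1}$ is a non-trivial element of $C$. Hence $(\alpha p)g_2(\alpha p)^{-1}\in C$.

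Multiplying by $\alpha pu_0q\gamma$ gives $w=y^jw_1$ for an integer $j$. Counting letters with signs gives $|w|=j|y|+|w_1|$, so $j\ge0$, a contradiction. □

**Lemma 3.** *If $\mathrm{CSF}_L(x)\neq\emptyset$, then $G$ reads $x$ and there is a string $t$ with the following properties.*

1. $\mathrm{CSF}_L(x)\,t=\{w\in L_G([x]):|w|\ge|t|\}$.
2. *The other strings of $L_G([x])$ have distinct lengths. If they are $w_1,\dots,w_r$ in order of increasing length, then for each $j$ there is a suffix $z_j$ of $x$ such that $|z_j|>r-j$ and $z_jw_j$ is a suffix of $t$.*

*Proof.* Let $v'$ and $\ell'$ denote the functions $v$ and $\ell$ of $G_L$. We first show by induction that if $G_L$ reads $x$, then $G$ reads $x$ and $v(x)$ is a suffix of $v'(x)$.

Suppose that $G_L$ reads $xa$. Let $F$ be the set of strings of $L$ that have prefix $xa$ and are longer than $\ell'(x)$. By Lemma 1, $F=xa\,(a^{-1}\mathrm{CSF}_L(x))\,v'(x)$. Thus $F\neq\emptyset$ and $v'(xa)=\mathrm{lcs}((xa)^{-1}F)$. Since $\ell'(x)\ge\ell(x)$, Lemma 1 also shows that $G$ reads $xa$ and that $F\subseteq xa\,L_G([xa])\,v(xa)$. So $v(xa)$ is a suffix of $v'(xa)$.

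Now write $v'(x)=t\,v(x)$. The first property is Lemma 1(1), applied to both grammars.

If $w\in L_G([x])$ is shorter than $t$, then the centre of $xw\,v(x)$ in $G_L$ is a proper prefix $y$ of $x$, say $x=yz$. The string $zw\,v(x)=v'(y)$ is a suffix of $t\,v(x)$, so $zw$ is a suffix of $t$. Such strings $w$ therefore have distinct lengths. Longer ones have longer centres, which gives $|z_j|>r-j$. □

**Lemma 4.** *For each non-terminal $T$ of $G$, there are at most $12n+1$ non-empty languages $\mathrm{CSF}_L(x)$ with $x\ne\lambda$ and $[x]=T$.*

*Proof.* For $x\neq\lambda$, Lemma 3 gives $\mathrm{CSF}_L(x)=\{w\in L_G(T):|w|\ge|t|\}{\downarrow}$. This language is determined by $T$ and $r$, so the values $r\le9n$ account for at most $9n+1$ languages.

Suppose that $r>9n$, and let $z$ be the suffix of $x$ of length $6n$. Every string of $L_G(T)$ of length at most $3n$ is some $w_j$ with $j\le3n+1$, so that $zw_j$ is a suffix of $t$. For such a string with $j>1$, write $w_j=g_jw_1$. Then $z$ is a suffix of $zg_j$, so $z$ ends with $g_j$ and has period $|g_j|\le3n$. A string with periods $i,i'$ and length at least $i+i'$ has period $\gcd(i,i')$ [17]. All these $g_j$ are therefore powers of one primitive string $y$. By Lemma 2, $L_G(T)\subseteq y^*w_1$.

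Let $A$ be the set of lengths of strings of $L_G(T)$. Since $|w_1|\le n$, all strings of $L_G(T)$ of length at least $2n$ begin with the same $n$ letters. Such strings exist, as $r>9n$. The derivation of one of them begins
$$T\xrightarrow{*}\alpha T'\gamma\xrightarrow{*}\alpha pT'q\gamma,\qquad p\ne\lambda,\quad|\alpha pq\gamma|\le n,$$
so all of them have prefix $\alpha p$. Apply Lemma 1(1) with axiom $T$. For $i\ge2n$, each of the conditions $i\in A$ and $i+|pq|\in A$ holds if and only if $L_G(T')$ has a string of length $i-|\alpha\gamma|$.

Thus $A$ is periodic from $2n$ onwards, with period at most $n$. If $i_0$ is the least element of $A$ with $i_0\ge|t|$, then
$$\mathrm{CSF}_L(x)=\{y^{(i-i_0)/|y|}: i\in A,\ i\ge i_0\}.$$
Here $y$ and $A$ depend only on $T$, so there are at most $3n$ such languages. □

**Theorem 1.** *If a non-empty language $L$ has a DL grammar of size $n$, then $G_L$ has $O(n^2)$ non-terminals and size $O(n^3)$. Both orders are attained by regular languages over three letters.*

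*Proof.* The lower bounds follow from Proposition 1. By Lemma 4, each $T$ corresponds to at most $12n+2$ non-terminals $K$ of $G_L$, counting the axiom. By Lemma 3(1), $K$ has a rule for the letter $a$ only if $T$ has one. So $G_L$ has $O(n^2)$ non-terminals and rules.

Let $w$ be a shortest string of $a^{-1}K$. Then $awt$ is a shortest string of $L_G(T)$ among those that begin with $a$ and are longer than $t$. If $|w|>2n$, its derivation contains, after the first rule, a loop producing at most $n$ letters. Deleting this loop contradicts minimality. Hence $|\mathrm{lcs}(a^{-1}K)|\le2n$, and each rule has size $O(n)$. □

This restores the two qualitative facts that [4] draws from its Proposition 1: the canonical grammar is finite, and its size is polynomial.

## 4 Small Normal Forms are Hard to Compute

### 4.1 Exits and Debts

We need a way of charging a grammar for the speed at which it produces suffixes.

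**Definition 4 (Exits).** *Let $B$ be a set of $W\ge2$ letters and let $\Lambda\ge1$. A language $L$ has the set of* exits *$X$ if its strings containing a letter of $B$ are exactly*
$$x\,b^\Lambda\,e(x)\qquad(x\in X,\ b\in B),$$
*where $x$ and $e(x)$ contain no letter of $B$.*

Let $G$ be a DL grammar for $L$ and let $x$ be an exit. The $W$ strings attached to $x$ are distinct and have the same length, so by Lemma 1(2) none of their centres is a prefix of $x$. Hence $G$ reads $xb$ for all $b\in B$. These strings all end with $v(x)$, which is therefore a suffix of $e(x)$. We define
$$\mathrm{debt}(x)=|e(x)|-|v(x)|.$$

**Lemma 5.** *If $k$ exits have debts that differ pairwise by at least $\Lambda$, then $\|G\|\ge kW\Lambda$.*

*Proof.* Fix one of these exits $x$ and a letter $b\in B$. Only one string of $L$ has prefix $xb$. Therefore $[xb]$, and every later non-terminal in the derivation of that string, generates a single string.

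Follow this derivation from $[x]$ until at least $\Lambda$ letters have been produced. The rules used have total size at least $\Lambda$. Each has the form $T\to bT'u$, where $b\,L_G(T')\,u$ consists of one string, whose length lies in $(\mathrm{debt}(x),\mathrm{debt}(x)+\Lambda]$. This length is determined by the rule and decreases at every step. The $k$ intervals are disjoint, so no rule is counted twice as $x$ and $b$ vary. □

Conversely, exits with nearly equal debts can share their rules.

**Lemma 6.** *Let $G_0$ be a DL grammar without letters of $B$, and let $\mathcal E$ be a set of at most $\Lambda$ of its non-terminals. For each $T\in\mathcal E$, let $f_T$ be a prefix of one fixed infinite string $\xi$. Suppose that the lengths $|f_T|$ lie in $k$ intervals $[N_i,N_i+Q)$, where $0\le N_i\le N$, $Q$ is a power of two and $Q\log Q<\Lambda$. Then adding rules of total size at most*
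$$10kW\Lambda+k(N+3)$$
*gives a DL grammar whose additional strings are exactly the $x\,b^\Lambda f_{[x]}\,v(x)$ with $[x]\in\mathcal E$ and $b\in B$.*

*Proof.* For $b\in B$, $1\le i\le k$, $1\le j\le\Lambda$ and each multiple $o$ of $2^{j-1}$ in $[0,Q)$, introduce a non-terminal $Y_{b,i,j,o}$. It will generate $b^{\Lambda-j}$ followed by the prefix of $\xi$ of length $N_i+o$.

For $j<\Lambda$ its rule is $Y_{b,i,j,o}\to bY_{b,i,j+1,o'}u$. Here $o'$ is $o$ rounded down to a multiple of $2^j$, and $u$ is the appropriate factor of $\xi$, of length $o-o'\le2^{j-1}$. For fixed $b,i,j$, these rules have total size at most $4Q$ if $j\le\log Q$, and $3$ otherwise. Altogether they cost at most $7kW\Lambda$.

For $j=\Lambda$ we have $o=0$. We use one non-terminal for all $b$, at a cost of at most $N+3$ for each $i$.

Finally, for each $T\in\mathcal E$ choose an interval containing $|f_T|$, and add $T\to bY_{b,i,1,|f_T|-N_i}$ for all $b\in B$. This costs at most $3W\Lambda$. □

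### 4.2 The Reduction

An instance of *minimum union* consists of non-empty sets $U_{i,\sigma}\subseteq\{1,\dots,\nu\}$, for $1\le i\le I$ and $0\le\sigma<m$. Its value is
$$\mu=\min_{\sigma_1,\dots,\sigma_I}\Big|\bigcup_iU_{i,\sigma_i}\Big|.$$
This is the minimum monotone satisfying assignment problem for AND-OR-AND formulas. Dinur and Safra [18] proved that, for every $\varepsilon>0$, approximating $\mu$ within a factor $2^{\log^{1-\varepsilon}s}$ on instances of size $s$ is NP-hard. Replacing each element by $m$ copies multiplies all values by $m$, so we may assume $m\le\mu\le\nu$.

**Proposition 2.** *From such an instance one can compute in polynomial time a list of strings $L$ and integers $W,\Lambda$ such that $\mu W\Lambda\le\mathrm{opt}(L)\le32\,\mu W\Lambda$.*

*Proof.* Put
$$M=m\nu,\quad F=4M,\quad \Lambda=IF,\quad D=(\nu+1)\Lambda,\quad H=(m-1)F,\quad N=mFD,\quad W=7N.$$
For $0\le t<F$, let $\sigma(t)=\lfloor t/\nu\rfloor\bmod m$ and $\eta(t)=1+(t\bmod\nu)$. Over any $M$ consecutive values of $t$, the pair $(\sigma(t),\eta(t))$ takes all its values. For $g=\sigma F+t$, with $0\le\sigma<m$ and $0\le t<F$, define
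$$J_i(g)=\begin{cases}H+gD+\eta(t)\Lambda&\text{if }\sigma(t)=\sigma\text{ and }\eta(t)\in U_{i,\sigma},\\ H+gD&\text{otherwise.}\end{cases}$$
The alphabet is $\{a,c_1,\dots,c_I\}\cup B$, with $|B|=W$. The language $L$ consists of the following strings, for each $i$:

- the *stops* $c_ia^{J_i(g)}$, for $0\le g<mF$;
- the strings $c_ia^{H+t}\,b^\Lambda\,a^{N+(\sigma(t)F+t)D-t}$, for $0\le t<F$ and $b\in B$.

The exits are the strings $c_ia^{H+t}$. Given a grammar, put $\rho_i(s)=\ell(c_ia^s)-1$. Then
$$\mathrm{debt}(c_ia^{H+t})=N+(\sigma(t)F+t)D+H-\rho_i(H+t).\tag{1}$$

*Upper bound.* Let $\sigma_1,\dots,\sigma_I$ be optimal, and put $s_i=H-\sigma_iF$. We prescribe $\rho_i(s)=s$ for $0\le s<s_i$, and $\rho_i(s_i+g)=J_i(g)$ for $0\le g<mF$. This sequence is strictly increasing. The rules
$$S\to c_iT_{i,0}\,a^{\rho_i(0)},\qquad T_{i,s}\to aT_{i,s+1}\,a^{\rho_i(s+1)-\rho_i(s)-1},\qquad T_{i,s}\to\lambda\quad(s\ge s_i)$$
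realize it and generate exactly the stops. Their total size is at most $7IN$.

We have $\rho_i(H+t)=J_i(\sigma_iF+t)$. So the right side of (1) is either $N+(\sigma(t)-\sigma_i)FD$, or $N-\eta\Lambda$ with $\eta\in U_{i,\sigma_i}$. This gives at most $2m-1+\mu\le3\mu$ values, all in $[0,2N]$. Lemma 6, with $Q=1$ and the $\Lambda$ non-terminals $T_{i,H+t}$, yields a grammar for $L$ of size at most
$$7IN+30\mu W\Lambda+3\mu(2N+3)\le32\,\mu W\Lambda .$$

*Lower bound.* Take any DL grammar for $L$. By Lemma 5, it suffices to find $\mu$ debts that differ pairwise by at least $\Lambda$.

Fix $i$. The value $\rho_i(s)$ is defined for $0\le s<H+F=mF$, and we put $\rho_i(-1)=-1$. This sequence skips no value $J_i(g)$. Indeed, if $\rho_i(s-1)<J_i(g)<\rho_i(s)$, then $J_i(g)\ge s$, so the corresponding stop has prefix $c_ia^s$, contrary to Lemma 1(2). By induction, $\rho_i(s)\le J_i(s)$. Therefore
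$$g(t)=\lfloor(\rho_i(H+t)-H)/D\rfloor\qquad(0\le t<F)$$
is non-decreasing and lies in $[0,mF)$. There are two cases.

- *$g(F-1)-g(0)<F-2\nu$.* The quantity $t-g(t)$ grows by at most one per step, and by at least $2\nu$ in all. It thus takes each of the values $-g(0)+2j$ with $0\le j<\nu$. By (1), the debt at $t$ is congruent modulo $FD$ to a number in $\big((t-g(t)-1)D,\ (t-g(t))D\big]$. The $\nu$ numbers so obtained differ pairwise by more than $D$ and by less than $2\nu D\le FD/2$. Hence the $\nu\ge\mu$ debts differ pairwise by at least $\Lambda$, and we are done.
- *$g(F-1)-g(0)\ge F-2\nu\ge2M$.* The integers strictly between $g(0)$ and $g(F-1)$ include $M$ consecutive ones starting at a multiple of $M$. These lie in $[\sigma_iF,(\sigma_i+1)F)$ for some $\sigma_i$. For each of them, $J_i(g)$ is not skipped, so it equals $\rho_i(H+t)$ for some $0\le t<F$. By (1), for every $\eta\in U_{i,\sigma_i}$ there is a debt congruent to $-\eta\Lambda$ modulo $D$.

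If the second case holds for all $i$, we obtain one debt for each element of $\bigcup_iU_{i,\sigma_i}$. There are at least $\mu$ of them, and they differ pairwise by at least $\Lambda$ because $D=(\nu+1)\Lambda$. □

**Theorem 2.** *Let $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm transforms every DL grammar, over an alphabet that is part of the input, into an equivalent one of size $O(n\,2^{\log^{1-\varepsilon}n})$, where $n$ is the least size of an equivalent DL grammar. This holds even for finite languages given as lists.*

*Proof.* A list is turned into a DL grammar by building its prefix tree. Run the algorithm on the language of Proposition 2, and divide the size of the result by $W\Lambda$. As $n$ is polynomial in the size $s$ of the instance, this approximates $\mu$ within $2^{\log^{1-\varepsilon/2}s}$ for all large $s$. By [18], P = NP. □

A normal form depends only on the language, so a bound on its size in terms of $\|G\|$ also holds in terms of $n$. Theorem 2 therefore applies to every normal form computable in polynomial time. The reduction would also transfer any polynomial-factor hardness of minimum union; see [19] for evidence of such hardness.

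## 5 Learning Small DL Grammars

We now construct a language whose grammars are all large, although no small sample shows it.

The idea is a game between the grammar and the string being read. In each round the grammar either hurries or waits, and then the string continues with $c$ or $d$. Once the grammar has guessed a round correctly, it stays in a cheap position for good. After a wrong guess it has to play again, and losing every round is expensive. Every correct grammar loses on some string. A grammar that only has to fit a sample can arrange to lose on a string that the sample omits.

### 5.1 The Language

Fix integers $k\ge1$ and $R\ge2$, and put
$$q=48k,\qquad h=4q,\qquad W=Rh.$$
Let $Q$ be the least power of two greater than $(R+2)h$, and let $D=\Lambda$ be the least multiple of $2h$ greater than $Q\log Q$. We set
$$n=WD=\Theta\big(R^2k^2\log(Rk)\big).$$
The alphabet is $\{a,c,d\}\cup B$, with $|B|=W$. Let $\pi=ca^{h-1}da^{h-1}$, and let $\theta_j$ be the suffix of length $j$ of any sufficiently high power of $\pi$.

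**Paths.** Let $X_0=\{\lambda\}$, $X_1=\{da^{h-1}\}$, and $X_{r+1}=X_r\{c,d\}a^{h-1}$ for $r\ge1$. A *path* is a prefix of a string of $X_{R+1}$. A non-empty path has the form $x\tau a^{j-1}$, with $x\in X_r$, $0\le r\le R$, $\tau\in\{c,d\}$ and $1\le j\le h$. We say that it is at *step $j$ of round $r$, with letter $\tau$*.

**Stops.** We call the non-negative integers *cells*. For $0\le r\le R$, a cell $g\ge1$ has *generation* $r$ if $rh-2q<g\le rh+2q$. Its *type* is then $c$ if $g\le rh$, and $d$ otherwise.

For such a cell, of type $\tau$, let $m_g$ be the element of $\{gD,gD+h\}$ for which $\theta_{m_g-rh}$ begins with $\tau a^{h-1}$. The *stops* of the cell are the strings
$$x\,\theta_{m_g-rh}\qquad(x\in X_r).$$
Such a stop has length $m_g$ and prefix $x\tau a^{h-1}$. For cells without a generation, put $m_g=gD$.

**Exits.** A path at step $j$ of round $r$ with letter $\tau$ is an exit in the following cases:

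- for $r<R$, unless $\tau=d$ and $j\le q$;
- for $r=R$, exactly when $\tau=d$ and $j\le q$.

For an exit $x$, let $\epsilon(x)=\max(0,|x|-Rh)$ and
$$e(x)=\theta_{(|x|+2q+1+\epsilon(x))D},$$
which is a power of $\pi$.

**Definition 5.** *The language $L$ consists of the stops and of the strings $x\,b^\Lambda e(x)$, for exits $x$ and letters $b\in B$. For $z\in X_R$, $\Delta_z$ is the set of strings of the second kind that have prefix $zd$.*

The $2^{R-1}$ sets $\Delta_z$ are non-empty and pairwise disjoint. All strings of $L$ have length $O(n)$.

Given a grammar that reads a path $x$, define
$$g(x)=\max\{g:m_g\le\ell(x)\},\qquad \mathrm{lag}(x)=|x|+2q-g(x).$$
Then $\mathrm{lag}(\lambda)=2q$, and the lag grows by at most one per letter.

### 5.2 Every Correct Grammar is Large

**Lemma 7.** $\mathrm{opt}(L)\ge kn$.

*Proof.* Take a DL grammar for $L$. For an exit $x$, put $\varphi(x)=\mathrm{lag}(x)+\epsilon(x)$. Since $g(x)D\le\ell(x)<(g(x)+1)D+h$, we have
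$$\varphi(x)D-h<\mathrm{debt}(x)\le(\varphi(x)+1)D+(R+1)h.$$
As $D>(R+2)h$, values of $\varphi$ at distance at least 3 give debts at distance at least $\Lambda$. By Lemma 5, it suffices to find $k$ exits whose values of $\varphi$ differ pairwise by at least 3.

Define $x_0=\lambda$ and, for $r<R$, $x_{r+1}=x_r\tau a^{h-1}$, where
$$\tau=\begin{cases}c&\text{if }\mathrm{lag}(x_r)\ge5q/2,\\ d&\text{otherwise.}\end{cases}$$
The first letter chosen is $d$, so $x_r\in X_r$. These strings are prefixes of exits, and are therefore read.

We claim that $\mathrm{lag}(x_r)\ge q/2$ for all $r\le R$. Assume this for some $r<R$. If $\tau=c$ then $g(x_r)\le rh-q/2$, and if $\tau=d$ then $g(x_r)\le rh+3q/2$. In both cases the last $q/2$ cells of generation $r$ and type $\tau$ exceed $g(x_r)$. So do the $h$ cells of generation $r+1$.

Each of these $h+q/2$ cells has a stop with prefix $x_{r+1}$, and this stop is longer than $\ell(x_r)$. By Lemma 1(2), those of length at most $\ell(x_{r+1})$ have their centres among the $h$ longest prefixes of $x_{r+1}$. There are thus at most $h$ of them. Hence the last $q/2$ cells of generation $r+1$ exceed $g(x_{r+1})$, which proves the claim.

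*Case 1: $\mathrm{lag}(x_R)\ge15q/4$.* Along $x_R$ the lag takes every integer value in $[7q/2,15q/4]$. A non-empty prefix of $x_R$ that is not an exit lies in the first $q$ steps of a round with letter $d$, so its lag is less than $5q/2+q=7q/2$. All these values are therefore taken at exits, where $\epsilon=0$. Since $q/4=12k$, we find the $k$ exits required.

*Case 2: $\mathrm{lag}(x_R)<15q/4$.* Consider the exits $y_0=x_R$ and $y_j=x_Rda^{j-1}$ for $1\le j\le q$. Put $\gamma_j=g(y_j)-Rh$. This sequence is non-decreasing, and
$$-7q/4<\gamma_0\le3q/2,\qquad\varphi(y_j)=2q+2j-\gamma_j .$$
The cells $Rh+1,\dots,Rh+2q$ have stops with prefix $y_q$. By Lemma 1(2),
$$\gamma_{j+1}\le\max(\gamma_j,0)+1\qquad\text{whenever }\gamma_j<2q.\tag{2}$$
We show that $\varphi(y_{j'})\ge\varphi(y_j)+4k$ for some $j<j'$.

- If $\gamma_{q-4k}<0$, then $\varphi(y_{q-4k})-\varphi(y_0)>2(q-4k)-7q/4=4k$.
- Otherwise, let $j\le q-4k$ be the least index with $\gamma_j\ge0$. By (2), $\gamma_j\le\max(\gamma_0,1)\le3q/2$. As $3q/2+4k<2q$, (2) gives $\gamma_{j+4k}\le\gamma_j+4k$, and we take $j'=j+4k$.

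Now $\varphi$ grows by at most 2 per step. So for each $0\le i<k$ it takes one of the values $\varphi(y_j)+4i$ and $\varphi(y_j)+4i+1$. This gives the $k$ exits required. □

### 5.3 Almost Correct Grammars are Small

**Lemma 8.** *For every $z\in X_R$, $\mathrm{opt}(L\setminus\Delta_z)=O(n)$. Moreover $\mathrm{opt}(L)=O(kn)$. The implied constants are absolute.*

*Proof.* We prescribe $g(x)$ and $\ell(x)$ on all paths, and then build a grammar with $v(x)=\theta_{\ell(x)-|x|}$. We start with $g(\lambda)=\ell(\lambda)=0$. Unless stated otherwise, a step increases the cell $g$ by one and sets $\ell=m_g$, so that the lag does not change.

*The schedule.* Each round will start with a lag $\delta\in\{0,2q,3q,4q\}$. For a round $r<R$ with letter $\tau$, we choose the final lag $\delta'$ as follows.

- If $\delta\in\{0,4q\}$, then $\delta'=\delta$.
- If $(\delta,\tau)=(2q,c)$, then $\delta'=0$.
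- If $(\delta,\tau)=(3q,d)$, then $\delta'=4q$.
- If $(\delta,\tau)$ is $(2q,d)$ or $(3q,c)$, then $\delta'=3q$ when the letter of $zd$ in round $r+1$ is $c$, and $\delta'=2q$ when it is $d$.

By induction, a string of $X_r$, for $r\le R$, has lag $2q$ or $3q$ if and only if it is a prefix of $z$.

The exceptional steps are listed below. The first three kinds realize all the changes from $\delta$ to $\delta'$.

1. From $2q$ to $0$, with letter $c$: step 1 goes from cell $rh$ to cell $rh+2q+1$.
2. From $3q$ to $2q$, with letter $c$: step $q+1$ goes from cell $rh$ to cell $rh+q+1$.
3. From $\delta$ to $\delta+q$, with letter $d$: each of the first $q$ steps keeps the cell and increases $\ell$ by one.
4. In round $R$, with letter $d$ and $\delta\in\{0,4q\}$: each of the first $q$ steps increases the cell by two.

The function $\ell$ is strictly increasing along paths, since $m_{g+1}-m_g>q$. We shall use two further properties, both read off the list.

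(a) The lag never exceeds $4q$, and it is negative only at cells beyond generation $R$.

(b) A cell of generation $r$ is skipped only in round $r$, and only if its type differs from the letter of that round.

*The stops.* Let $G_0$ have an axiom, and one non-terminal for each tuple $(r,j,\delta,\tau)$ of round, step, initial lag and letter that occurs. This tuple determines $g$, $\ell$ and $v$, and also the tuple reached after one more letter. For a path $x\alpha$, with $\alpha$ a letter, include the rule $[x]\to\alpha[x\alpha]u$, where $v(x\alpha)=u\,v(x)$.

Include $[x]\to\lambda$ when $\ell(x)=m_g$ for a cell $g$ of some generation $r$, and either $|x|\le rh$ or the letter of $x$ in round $r$ is the type of $g$. By (a), $(r-1)h<|x|\le(r+1)h$, so this condition depends only on $[x]$. In both cases $x\,v(x)$ is a stop of $g$:

- if $|x|\le rh$, then $xa^{rh-|x|}\in X_r$ and $v(x)=a^{rh-|x|}\theta_{m_g-rh}$;
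- otherwise $x=x'\tau a^{j-1}$ with $x'\in X_r$, and $\tau a^{j-1}v(x)=\theta_{m_g-rh}$.

Conversely, take a stop $x'\theta_{m_g-rh}$ of type $\tau$. By (a), the path $x'\tau a^{h-1}$ ends at a cell that is at least $rh+2q$. By (b), it does not skip $g$. The stop is generated when this path first reaches $g$. So $G_0$ generates exactly the stops.

Apart from the axiom, $G_0$ has at most $8(R+1)h\le\Lambda$ non-terminals. Along one round $\ell$ increases by at most $2hD$, and the first step of a round is taken from at most eight non-terminals. Hence $\|G_0\|=O(RhD)=O(n)$.

*The exits.* Whether $x$ is an exit, and the string $e(x)$, depend only on $[x]$. At every exit, $\ell(x)=m_{g(x)}$. With $\varphi=\mathrm{lag}+\epsilon\geq 0$ as before, we get $e(x)=f_{[x]}v(x)$, where $f_{[x]}$ is a prefix of $\pi\pi\pi\cdots$ and
$$(\varphi(x)+1)D-h\le|f_{[x]}|\le(\varphi(x)+1)D+(R+1)h .$$
For a fixed value of $\varphi$, this interval contains at most $Q$ integers.

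The exits with prefix $zd$ are exactly those of round $R$ with $\delta\in\{2q,3q\}$. At all the other exits, $\varphi\in\{0,2q,3q,4q\}$. Apply Lemma 6 to these other exits, with four intervals and $N=(h+1)D$. The result is a grammar of size $O(n)$ for $L\setminus\Delta_z$.

At the exits with prefix $zd$ we still have $0\le\varphi\le4q$. Applying Lemma 6 to all exits, with $4q+1$ intervals, gives a grammar of size $O(kn)$ for $L$. □

### 5.4 The Lower Bound

**Theorem 3.** *For every $\alpha<3/2$ there is $\beta>0$ such that the following statements hold, over alphabets that grow with the target.*

1. *For every $\alpha$-concise learner and infinitely many $s$, there is a finite language $L$ with $\mathrm{opt}(L)\le s$ such that every sample of $L$ on which the learner returns a grammar for $L$ has at least $2^{s^\beta}$ strings.*
2. *For every correct deterministic $\alpha$-concise query learner and infinitely many $s$, there is a finite target with a DL grammar of size at most $s$ on which the learner can be forced to ask at least $2^{s^\beta}$ queries, all counterexamples having length at most $s$.*

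*Proof.* We may assume $\alpha\ge1$. Choose $\gamma>0$ with $(2+2\gamma)(\alpha-1)<1$, and take $R=\lceil k^\gamma\rceil+1$. Then $n=\Theta(k^{2+2\gamma}\log k)$, so $n^\alpha=o(kn)$. Let $s=Ckn$ for a sufficiently large constant $C$. For a suitable $\beta>0$ and all large $k$, we have $2^{R-1}-1\ge2^{s^\beta}$.

1. A sample of $L$ with fewer than $2^{R-1}$ strings misses some $\Delta_z$, so it is also a sample of $L\setminus\Delta_z$. By Lemma 8, the learner's answer has size $O(n^\alpha)$, which is less than $kn$ for large $k$. By Lemma 7, this answer does not generate $L$.

2. Answer all queries according to $L$, giving shortest counterexamples. Call $z$ *alive* if no queried string and no counterexample so far lies in $\Delta_z$. While $z$ is alive, all answers are correct for the target $L\setminus\Delta_z$. The next hypothesis therefore has size less than $kn$, so it does not generate $L$ and a counterexample exists.

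   This counterexample has length $O(kn)$. Indeed, the strings of $L$ have length $O(n)$. If the hypothesis generates a string longer than all of them, deleting loops gives one that exceeds their maximal length by at most $kn$.

   Each query eliminates at most one $z$, and the learner cannot stop while two are alive. So on some target $L\setminus\Delta_z$ it asks at least $2^{R-1}-1$ queries. □

In particular, an algorithm that identifies DL grammars from polynomial time and data, uniformly in the alphabet, cannot be $\alpha$-concise for any $\alpha<3/2$.

## 6 Summary and Open Questions

The canonical form of [4] has worst-case size $\Theta(n^3)$. When the alphabet is not fixed, no efficiently computable normal form has nearly linear size unless P = NP. In the same setting, a learner that returns a smallest consistent DL grammar needs $2^{n^{\Omega(1)}}$ examples, as does any learner that stays within an exponent below $3/2$ of it. These results do not contradict identification from polynomial time and data. They show that for DL grammars, unlike for *dfa*, identification has a polynomial price in the size of the hypotheses.

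Several questions remain:

- Theorems 2 and 3 use the large set of letters $B$. We do not know whether they hold over a fixed alphabet.
- We have not shown that the exponent $3/2$ is optimal. Is there a learner that is $\alpha$-concise for every $\alpha>3/2$ and has polynomial characteristic samples?
- Does some other normal form, computable in polynomial time, achieve the quadratic size stated in [4]?
- The lower bounds of sections 4 and 5 concern total size. The complexity of minimizing the number of non-terminals is not settled here.
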